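# RankSketch and a Matching Lower Bound: The Unavoidable Bias of the k-th Largest Frequency in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract** Top-k sketches such as WavingSketch are designed to be unbiased, so that errors cancel under aggregation. Their guarantee concerns the frequency of a named item. We determine how far it can be extended to the frequency at a given rank. We consider one-pass sketches with a fixed memory budget and free randomness, on streams of length at most $n$. To estimate the $k$-th largest frequency with bias at most $\varepsilon n$ and standard deviation at most $2^L\varepsilon n$,

$$\Theta\big(\varepsilon^{-1}\log(1/\varepsilon)\cdot\min\{1,k/L\}\big)$$

bits are necessary and sufficient. This holds for small $\varepsilon$, $k\le 1/(100\varepsilon)$ and $1\le L\le\varepsilon^{-1/4}$, when $n$ and the universe size are at least $\varepsilon^{-2}$. Exact unbiasedness needs $\Omega(n\log n)$ bits for $k\le n/4$ and a universe of size $n^2$, even if the standard deviation may be $2^{n^{0.99}}$. The lower bounds also hold for heavy changes, persistent items and Super-Spreaders.

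**Keywords** Data Streams; Sketches; Unbiased Estimation; Top-k Items; Lower Bounds

## 1 Introduction

### 1.1 Background and Motivation

A top-k summary answers two kinds of questions. A question about an *item* asks how often $e$ appeared. A question about a *rank* asks for the $k$-th largest frequency $f_{(k)}$. This number is the threshold that defines the top-k set, and $f_{(1)}$ is the peak load caused by a single item.

Liu et al. [11] designed WavingSketch to answer item questions without bias. Their reason is aggregation: when many estimates are added, noise cancels but bias accumulates. The benefit can be very large. With $3/\varepsilon^2$ streams, one signed counter per stream gives the average frequency of any item to within $\varepsilon n$, with probability $2/3$.

The largest of several unbiased estimates is generally biased, so this guarantee does not pass directly to ranks. That leaves open whether a better sketch could remove the bias, perhaps by accepting more variance. This paper shows that no small sketch of fixed size can, and finds the exchange rate between bias, variance and memory.

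### 1.2 Proposed Approach

For the lower bound, we use a stream with two halves and plant $j$ items that appear in both. The $k$-th largest frequency is then essentially a step function of $j$. We prove that the distribution of the state of any small sketch is exponentially close to a low-degree polynomial in $j$. A step function has no such approximation. The estimator must therefore be biased, or magnify the exponentially small remainder and incur exponential variance.

For the upper bound, we construct RankSketch. A small deterministic summary finds a coarse interval containing $f_{(k)}$, and a search over sampled counters narrows it. The samples are too sparse to decide the steps of this search. RankSketch therefore follows both branches and combines them with signed weights whose expectations are almost the correct decisions.

### 1.3 Key Contributions

The first three results hold in the parameter range (1) of § 2.1.

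- We prove that bias $\varepsilon n$ and standard deviation $2^L\varepsilon n$ require $\Omega(\varepsilon^{-1}\log(1/\varepsilon)\min\{1,k/L\})$ bits (Theorem 4). In particular, a standard deviation $2^k$ times the bias saves at most a constant factor of memory.
- We match this bound with RankSketch (Theorem 2).
- We determine the memory per site needed to average $f_{(k)}$ over $N\ge100$ streams, with any method of aggregation. It is the same expression with $L=\lceil\log N\rceil$ (Theorem 6).
- For $k\le n/4$ and a universe of size $n^2$, we show that an unbiased sketch with standard deviation at most $2^{n^{0.99}}$ needs as much memory as the whole stream, up to a constant factor (Theorem 5).

## 2 Background and Related Work

### 2.1 Problem Statement

**Data stream:** A stream $\sigma$ is a sequence of at most $n$ items from $[m]$. We write $f_e$ for the frequency of $e$, and $f_{(k)}$ for the $k$-th largest frequency. It is $0$ if fewer than $k$ distinct items appear. Logarithms are in base 2.

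**Sketch:** A sketch is a randomized one-pass algorithm that knows $n$, $m$ and the accuracy parameters. It uses $S$ bits if it has at most $2^S$ states between consecutive items. Hash functions, coin flips and computation are free. We write $\omega$ for all of its randomness.

**$(\varepsilon,L)$-sketch:** This is a sketch whose output $\hat f$ satisfies, on every stream,

$$|\mathbb E\hat f-f_{(k)}|\le\varepsilon n,\qquad \operatorname{Var}(\hat f)\le(2^L\varepsilon n)^2 .$$

**Parameter range:** Our matching bounds hold for integers $k,L$ with

$$\varepsilon\le\varepsilon_0,\qquad n,m\ge\varepsilon^{-2},\qquad 1\le k\le \frac1{100\varepsilon},\qquad 1\le L\le\varepsilon^{-1/4},\tag{1}$$

where $\varepsilon_0>0$ is a sufficiently small absolute constant. All hidden constants are absolute.

### 2.2 Related Work

#### 2.2.1 Estimating Frequencies

**Solutions with small error:** With $c$ counters, the Misra–Gries summary [13] underestimates every frequency by at most $n/(c+1)$. Space-Saving [12] has a similar guarantee. Bhattacharyya, Dey and Woodruff [2] settled the space needed to estimate $f_{(1)}$ within $\varepsilon n$ with constant probability. The dependence on $\varepsilon$ is $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$. This is the closest earlier result, and it corresponds to our case $k=1$, $L=O(1)$.

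**Unbiased solutions:** Count Sketch [4], Unbiased Space-Saving [21] and WavingSketch [11] address the frequency of a fixed item. Other work sharpens the variance of Count Sketch [10] or lets its size grow [6]. The Double-Anonymous sketch [23] addresses selection bias for the reported items, which need not be the true top $k$. None of these gives an unbiased estimate of $f_{(k)}$. In statistics, the difficulty of estimating a largest mean without bias is classical [3]. There the obstacle is noise in the data, whereas a sketch sees exact data and chooses what to forget.

#### 2.2.2 Lower Bounds

Two existing methods apply to our problem. First, averaging $O(4^L)$ copies of an $(\varepsilon,L)$-sketch gives error $O(\varepsilon n)$ with constant probability. For $k=1$, the bounds of [2,5,20] then give $S=\Omega(4^{-L}\varepsilon^{-1}\log(1/\varepsilon))$. We replace the factor $4^{-L}$ by the optimal $1/L$.

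Second, Razborov's trace-norm method [18] gives a lower bound of order $\sqrt{k/\varepsilon}$ on $S+L$. For zero bias, the exact trace norm of the disjointness matrix gives $S+L=\Omega(n)$. We improve the former bound polynomially in $1/\varepsilon$ for fixed $k$, and the latter by a logarithmic factor.

#### 2.2.3 Borrowed Techniques

Our hard streams encode the exists-equal problem [20]. Passing to a polynomial in the intersection size and applying Paturi's theorem [16] follows [18]. Priors with matching moments are standard in statistics [22]. The partition in Lemma 2 comes from lifting theorems [7,8], and was combined with low-degree approximation in [9].

RankSketch counts occurrences after sampled positions, as in [1]. For $k=1$, Lemma 1 is a form of lossy population recovery [14,17], and our proof uses the complex-analytic approach of those papers.

## 3 The RankSketch Algorithm

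### 3.1 Data Structure

RankSketch has an accuracy parameter $\varepsilon$ with $\varepsilon n\ge1$, and a memory parameter $p\in(0,1]$. Let $h\ge0$ be the least integer with $(3/2)^h\ge1/p$. Table 1 lists the parameters of level $s$.

**Table 1** Parameters of RankSketch.

| Notation | Value | Meaning |
|---|---|---|
| $\ell_s$ | $3\varepsilon n(3/2)^s$ | Length of a search interval |
| $B_s$ | $\lfloor\ell_s/3\rfloor$ | Size of a test block |
| $\pi_s$ | $(3/4)^s p/(\varepsilon n)$ | Sampling probability |
| $p_s$ | $1-(1-\pi_s)^{B_s}$ | Probability of a sample in $B_s$ trials |

The structure has two parts. The **Coarse Part** is a Misra–Gries summary with $\lceil p/\varepsilon\rceil$ counters. The **Sample Part** holds up to $\lceil18p/\varepsilon\rceil$ cells $\langle ID,level,count\rangle$.

### 3.2 Basic Operations

**Insertion:** When $e$ arrives, insert it into the Coarse Part and increment every sample cell with ID $e$. Then, independently for each $s=1,\dots,h$, create a cell $\langle e,s,1\rangle$ with probability $\pi_s$. If the capacity is exceeded, record an overflow and stop using the Sample Part.

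**Test:** For real $a\ge0$, the *test block* of $[a,a+\ell_s]$ consists of the $B_s$ smallest integers greater than $a+\ell_s/3$. It lies in the middle third of the interval. Let $W_s(a)$ be the number of distinct IDs that have a level-$s$ cell whose count is in this block.

**Query:** Let $g_s$ be the function given by Lemma 1 below for the parameters $p_s,k,s$. Define $X_0(a)=a$ and

$$X_s(a)=g_s(W_s(a))\,X_{s-1}(a)+\big(1-g_s(W_s(a))\big)\,X_{s-1}(a+\ell_s/3).\tag{2}$$

The two terms correspond to the lower and upper two-thirds of $[a,a+\ell_s]$. Let $a_0$ be the $k$-th largest counter of the Coarse Part, or $0$ if there is none. Report $X_h(a_0)$, or $a_0$ after an overflow.

**Example:** For $k=1$, the weight should indicate that no item reaches the test block. If $W\sim\mathrm{Bin}(j,p_s)$, then $(1-1/p_s)^W$ has expectation exactly $\mathbf 1[j=0]$. For $p_s<1/2$ this weight alternates in sign and is unbounded. Lemma 1 supplies a bounded substitute for every $k$.

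## 4 Mathematical Analysis

### 4.1 Bias and Error Bound of RankSketch

We first construct the weights in Lemma 1. We then analyze RankSketch in Theorem 1 and count its bits in Theorem 2.

**Lemma 1** *For $0<p<1$ and integers $k,s\ge1$, there is a function $g:\mathbb Z_{\ge0}\to\mathbb R$ with $\|g\|_\infty\le2^{O((k+s)/p)}$ such that, for all $j\ge0$,*

$$\big|\mathbb E\,g(\mathrm{Bin}(j,p))-\mathbf 1[j<k]\big|\le2^{-s}.$$

*Proof* Put $\alpha=1-p$ and $\Phi(z)=\sum_{j<k}z^j$. The map $\zeta=(z-\alpha)/(1-\alpha z)$ preserves the unit circle and has inverse $z=(\zeta+\alpha)/(1+\alpha\zeta)$. For $|\zeta|<1/\alpha$, expand

$$(1-\alpha z)\Phi(z)=\frac{(1-\alpha^2)\Phi(z)}{1+\alpha\zeta}=\sum_{i\ge0}c_i\zeta^i .$$

The $c_i$ are real. Let $\rho=1+p/2$, so that $1-\alpha\rho\ge p/2$. On $|\zeta|=\rho$ we have

$$|z|^2-1=\frac{(\rho^2-1)(1-\alpha^2)}{|1+\alpha\zeta|^2},$$

which is largest at $\zeta=-\rho$. Hence $|z|\le(\rho-\alpha)/(1-\alpha\rho)\le3$ and $|\Phi(z)|\le3^k/2$. Since $1-\alpha^2\rho^2\ge(1-\alpha^2)/2$, Parseval's identity gives

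$$\sum_i c_i^2\rho^{2i}\le\frac{9^k(1-\alpha^2)^2}{4(1-\alpha^2\rho^2)}\le 9^k(1-\alpha^2).\tag{3}$$

Let $T=\lceil(4k+2s)/p\rceil$, and define $g$ by

$$\sum_i g(i)v^i=\sum_{i\le T}c_i\big((1+\alpha)v-\alpha\big)^i .$$

By (3), $|c_i|\le3^k$, so $\|g\|_\infty\le3^{k+T+1}$.

Write $G(j)=\mathbb E\,g(\mathrm{Bin}(j,p))$ and take $v=pz/(1-\alpha z)$. Then $(1+\alpha)v-\alpha=\zeta$, and

$$\sum_jG(j)z^j=\frac{\sum_i g(i)v^i}{1-\alpha z}=\frac{\sum_{i\le T}c_i\zeta^i}{1-\alpha z}.$$

On the unit circle, $|d\zeta/dz|=(1-\alpha^2)/|1-\alpha z|^2$. Parseval's identity and this change of variable give

$$\sum_j\big(G(j)-\mathbf 1[j<k]\big)^2=\frac{\sum_{i>T}c_i^2}{1-\alpha^2}\le9^k\rho^{-2T}\le4^{-s},$$

where we used (3) and $\rho\ge2^{p/2}$. ∎

**Theorem 1** *There is an absolute constant $C\ge1$ with the following property. If $\varepsilon n\ge1$ and $Ck\varepsilon\le p^2\le1$, then RankSketch uses $O(p/\varepsilon)$ counters and cells, has bias at most $100\varepsilon n$, and always satisfies $|\hat f-f_{(k)}|\le2^{Ck/p}\varepsilon n$.*

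*Proof* The value $a_0$ is deterministic and $0\le f_{(k)}-a_0\le\varepsilon n/p\le\ell_h$. We first ignore the capacity of the Sample Part. Then the final cell $\langle e,s,i\rangle$ exists with probability $\pi_s$, independently over all $e$, $s$ and $1\le i\le f_e$.

**Range:** For $1\le s\le h$, put $\xi=(9/8)^sp/2$. Then $\pi_sB_s\ge\pi_s\ell_s/6=\xi$. Also $\xi\le9/16$, because $(3/2)^s<3/(2p)$. Thus

$$p_s\ge1-\exp(-\xi)\ge(9/8)^sp/3.$$

By Lemma 1, $\sum_s\log(1+2\|g_s\|_\infty)=O(k/p)$. Let $R_s$ be the supremum of $|X_s(a)-a|$. From (2),

$$R_s\le(1+2\|g_s\|_\infty)(R_{s-1}+\ell_s/3).$$

Since $R_0=0$ and $\sum_{s\le h}\ell_s=O(\varepsilon n/p)$, we get $R_h+\varepsilon n/p\le2^{Ck/p}\varepsilon n$ for a suitable $C$. This proves the error bound.

**Bias:** Let $\tau_s(a)$ be the point of $[a,a+\ell_s]$ nearest to $f_{(k)}$. Put $\beta_s=\sup_a|\mathbb EX_s(a)-\tau_s(a)|$, so that $\beta_0\le\ell_0$.

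Fix $s\ge1$ and $a$. Items contribute to $W_s(a)$ independently. Item $e$ contributes with probability $p_s\eta_e$ for some $\eta_e\in[0,1]$. Here $\eta_e=0$ if $f_e\le a+\ell_s/3$, and $\eta_e=1$ if $f_e\ge a+2\ell_s/3$. So $W_s(a)$ is distributed as $\mathrm{Bin}(U,p_s)$, where $U$ is a sum of independent Bernoulli$(\eta_e)$ variables.

Put $\gamma=\mathbb Eg_s(W_s(a))$ and $\gamma^*=\mathbb P(U<k)$. Lemma 1 gives $|\gamma-\gamma^*|\le2^{-s}$. Writing $\tau^-=\tau_{s-1}(a)$ and $\tau^+=\tau_{s-1}(a+\ell_s/3)$, we claim that

$$\tau_s(a)=\gamma^*\tau^-+(1-\gamma^*)\tau^+ .$$

*Case 1:* $f_{(k)}\le a+\ell_s/3$. Then $\gamma^*=1$ and $\tau^-=\tau_s(a)$.

*Case 2:* $f_{(k)}\ge a+2\ell_s/3$. Then $\gamma^*=0$ and $\tau^+=\tau_s(a)$.

*Case 3:* Otherwise, $\tau^-=\tau^+=\tau_s(a)=f_{(k)}$.

Level $s$ is independent of the lower levels, so

$$\mathbb EX_s(a)=\gamma\,\mathbb EX_{s-1}(a)+(1-\gamma)\,\mathbb EX_{s-1}(a+\ell_s/3).$$

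Subtracting the two identities gives $\beta_s\le(1+2^{1-s})\beta_{s-1}+2^{-s}\ell_s$. As $\prod_{s\ge1}(1+2^{1-s})<8$,

$$\beta_h\le8\sum_{s\ge0}2^{-s}\ell_s=96\varepsilon n.$$

This bounds the bias, because $\tau_h(a_0)=f_{(k)}$.

**Overflow:** The number of cells is a sum of independent indicators with mean at most $3p/\varepsilon$. By the Chernoff bound, overflow has probability at most $2^{-18p/\varepsilon}$. Reporting $a_0$ in that event changes the expectation by at most $2^{-18p/\varepsilon}R_h\le\varepsilon n$, since $Ck/p\le p/\varepsilon$. ∎

**Theorem 2** *Let $\varepsilon\le\varepsilon_0$, $n\ge400/\varepsilon$ and $1\le L\le\varepsilon^{-1/2}$. For all $m$ and $k$, there is an $(\varepsilon,L)$-sketch using $O(\varepsilon^{-1}\log(1/\varepsilon)\min\{1,k/L\})$ bits.*

*Proof* If $L\le Ck$, use Misra–Gries with $\lceil1/\varepsilon\rceil$ counters. Otherwise use Theorem 1 with accuracy $\varepsilon/100$ and $p=Ck/L$. This *base sketch* has $O(\varepsilon^{-1}\min\{1,k/L\})$ cells, bias at most $\varepsilon n$, and error always at most $2^L\varepsilon n$.

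We shorten the cells by sampling and hashing, as in [2]. Keep each occurrence with probability $\eta=\min\{1,\varepsilon^{-3}/n\}$, stopping after $\lfloor2\eta n\rfloor$ have been kept. Hash the IDs randomly into $[\lceil\varepsilon^{-9}\rceil]$. Call the result $\sigma'$, and put $V=f_{(k)}(\sigma')/\eta\in[0,2n]$.

By Chebyshev's inequality, the stopping rule discards a sampled occurrence with probability at most $\varepsilon^3$. Two distinct kept IDs collide with probability at most $2\varepsilon^3$. If neither happens, then $|V-f_{(k)}|\le\max_e|f'_e/\eta-f_e|$, where $f'_e\sim\mathrm{Bin}(f_e,\eta)$. The second moment of this maximum is at most $n(1-\eta)/\eta\le\varepsilon^3n^2$. Hence

$$\mathbb E(V-f_{(k)})^2\le13\varepsilon^3n^2\le(\varepsilon n/2)^2 .$$

Run the base sketch on $\sigma'$ with accuracy $\varepsilon/4$ and length bound $\lfloor2\eta n\rfloor$, and divide its output by $\eta$. Given $\sigma'$, the result has mean within $\varepsilon n/2$ of $V$, and it is always within $2^L\varepsilon n/2$ of $V$. So this is an $(\varepsilon,L)$-sketch, and each cell takes $O(\log(1/\varepsilon))$ bits. ∎

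### 4.2 Planted Agreements

We now turn to arbitrary sketches. For $0\le j\le t$, define a distribution $\mathcal P_j$ on pairs $x,y\in[q]^t$ as follows. Choose $x$ uniformly, and choose a uniform set $P\subseteq[t]$ of size $j$. Set $y_i=x_i$ for $i\in P$, and choose the other $y_i$ uniformly and independently.

For a signed measure, $\|\cdot\|_1$ denotes total absolute mass. Norms of functions on $[q]^t$ are taken under the uniform distribution.

**Lemma 2** *Let $M$ be a function on $[q]^t$ with at most $2^S$ values, and let $\nu_j$ be the law of $(M(x),y)$ under $\mathcal P_j$. Define $\delta_d=\sum_{j\le d}(-1)^{d-j}\binom dj\nu_j$, so that $\nu_j=\sum_d\binom jd\delta_d$. For all real $r\ge2$ and all $1\le d\le t$,*

$$\|\delta_d\|_1\le\theta_d^{\,d},\qquad\text{where}\quad\theta_d=\frac{2S}{t\log r}+4\sqrt{\frac{rd}{t}} .$$

*Proof* **Step 1: expansion.** We use the Efron–Stein decomposition [15, Ch. 8]. Every function on $[q]^t$ is an orthogonal sum $\mu=\sum_{K\subseteq[t]}\mu_K$, where $\mu_K$ depends only on the coordinates in $K$ and has mean zero in each of them. It satisfies $\mathbb E[\mu\mid y_P]=\sum_{K\subseteq P}\mu_K$. Write $\mu^{=d}=\sum_{|K|=d}\mu_K$.

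Let $Q\subseteq[q]^t$ be nonempty, with density $\mu=q^t\mathbf 1_Q/|Q|$. Given $x\in Q$ and $P$, the density of $y$ is $\mathbb E[\mu\mid y_P]$. A fixed $d$-set lies in $P$ with probability $\binom jd/\binom td$. So, given only $x\in Q$, the density of $y$ is $\sum_d\binom jd\mu^{=d}/\binom td$.

Now take any partition of $[q]^t$ into pieces on which $M$ is constant. Comparing coefficients of $\binom jd$ gives

$$\|\delta_d\|_1\le\mathbb E_Q\,\frac{\|\mu^{=d}\|_1}{\binom td},\tag{4}$$

where $Q$ is the piece containing a uniform $x$ and $\mu$ is its density.

**Step 2: partition.** Process each level set of $M$ separately, and let $R$ be the part not yet assigned. Choose a largest set $I\subseteq[t]$ for which some assignment $a$ satisfies

$$\mathbb P_{x\in R}(x_I=a)\ge(r/q)^{|I|}.$$

The empty set always qualifies. Remove the piece $Q=\{x\in R:x_I=a\}$, and repeat until $R$ is empty. By maximality, every $K$ disjoint from $I$ and every assignment $a'$ satisfy

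$$\mathbb P_{x\in Q}(x_K=a')\le(r/q)^{|K|}.\tag{5}$$

Put $u=|I|$. Since $q^{t-u}\ge|Q|\ge|R|(r/q)^u$, we have $|R|\le q^tr^{-u}$. Within one level set, all pieces with $u\ge v$ lie in the remainder from which the first such piece was removed. Therefore $\mathbb P_Q(u\ge v)\le2^Sr^{-v}$.

It follows that $(u\log r-S)_+$ exceeds $z$ with probability at most $2^{-z}$. Its $d$-th moment is thus at most $d!/(\ln2)^d$, and

$$(\mathbb E_Q\,u^d)^{1/d}\le\frac{S+1.5d}{\log r}.\tag{6}$$

**Step 3: one piece.** The density of $Q$ factors as $\mu=A\mu'$, where $A=\prod_{i\in I}q\mathbf 1[y_i=a_i]$ and $\mu'$ is a density on the other coordinates. Each function $q\mathbf 1[y_i=a_i]-1$ has $L_1$ norm at most 2, so

$$\|A^{=d_1}\|_1\le\binom u{d_1}2^{d_1}.$$

By (5), $\mathbb E[\mu'\mid y_K]$ lies in $[0,r^{|K|}]$, and it has mean 1. Hence $\|\mu'_K\|_2^2\le r^{|K|}$, and orthogonality gives

$$\|(\mu')^{=d_2}\|_1\le\sqrt{\binom{t-u}{d_2}r^{d_2}} .$$

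We have $\mu^{=d}=\sum_{d_1+d_2=d}A^{=d_1}(\mu')^{=d_2}$. In each term the two factors are independent, and only terms with $d_1\le u$ are nonzero. For those terms, use $\binom{t-u}{d_2}\le\binom{t-d_1}{d_2}$ together with

$$\binom td\binom d{d_1}=\binom t{d_1}\binom{t-d_1}{d_2},\qquad\frac{\binom u{d_1}}{\binom t{d_1}}\le\Big(\frac ut\Big)^{d_1},\qquad\binom{t-d_1}{d_2}\ge\Big(\frac td\Big)^{d_2}.$$

These give

$$\frac{\|\mu^{=d}\|_1}{\binom td}\le\sum_{d_1+d_2=d}\binom d{d_1}\Big(\frac{2u}t\Big)^{d_1}\Big(\frac{rd}t\Big)^{d_2/2}=\Big(\frac{2u}t+\sqrt{\frac{rd}t}\Big)^d .$$

Finally, (4), (6) and Minkowski's inequality give

$$\|\delta_d\|_1^{1/d}\le\frac{2S+3d}{t\log r}+\sqrt{\frac{rd}t}\le\theta_d,$$

because $d/t\le\sqrt{rd/t}$. ∎

**Hard streams:** Fix integers $w\ge1$ and $1\le\kappa\le k\le t$. The stream $\sigma(x,y)$ uses the items $[t]\times[q]$ and $k-\kappa$ extra items.

- Its first half has $2w$ copies of each extra item and $w$ copies of each $(i,x_i)$.
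- Its second half has $w$ copies of each $(i,y_i)$.

The length is at most $4wt$. All nonzero frequencies are $w$ or $2w$, and at least $k$ items appear. Therefore

$$Y:=f_{(k)}/w-1=\mathbf 1[\,x\text{ and }y\text{ agree in at least }\kappa\text{ coordinates}\,].\tag{7}$$

For fixed $\omega$, the state of a sketch after the first half is a function $M(x)$. Its final state is a function of $(M(x),y)$, so Lemma 2 applies.

### 4.3 Lower Bound for Small Bias

We use the following case of Paturi's theorem [16]. There is an absolute constant $c_0>0$ such that, for $1\le\kappa\le J/2$, every real polynomial within $1/3$ of $\mathbf 1[j\ge\kappa]$ on $\{0,\dots,J\}$ has degree at least $c_0\sqrt{\kappa J}$.

Theorem 3 constructs two workloads that no small sketch can tell apart. Theorem 4 derives the memory bound from them.

**Theorem 3** *Assume (1), and let $1\le\kappa\le\min\{k,L\}$. Put $w=\lceil20\varepsilon n\rceil$, $t=\lfloor1/(84\varepsilon)\rfloor$ and $q=20t$. There are distributions $\mathcal D_0,\mathcal D_1$ on the streams $\sigma(x,y)$ such that, for an absolute constant $c>0$:*

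1. *$\mathbb E_{\mathcal D_1}Y-\mathbb E_{\mathcal D_0}Y>0.6$.*
2. *For every sketch with $S\le c\,(\kappa/L)\,\varepsilon^{-1}\log(1/\varepsilon)$ and every fixed $\omega$, the two laws of the final state differ by at most $2^{-2L-3}$ in $\|\cdot\|_1$.*

*Proof* The streams are admissible, since $k\le t$, $4wt\le n$ and $qt+k\le m$.

Let $D=2L+3$ and $J=\lceil C_0D^2/\kappa\rceil$, where $C_0\ge2$ is a constant with $c_0\sqrt{C_0}>1$. Then $2\kappa\le J=O(\varepsilon^{-1/2})$, so $J\le t$. By Paturi's theorem, no polynomial of degree at most $D$ is within $1/3$ of $\mathbf 1[j\ge\kappa]$ on $\{0,\dots,J\}$.

Linear programming duality gives a function $\psi$ on this set that is orthogonal to all such polynomials, with $\sum_j|\psi(j)|=1$ and $\sum_{j\ge\kappa}\psi(j)>1/3$. Put $\lambda_1=2\psi_+$ and $\lambda_0=2\psi_-$. These are probability distributions with the same moments up to order $D$, and

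$$\lambda_1(j\ge\kappa)-\lambda_0(j\ge\kappa)>2/3 .$$

To sample $\mathcal D_b$, draw $j\sim\lambda_b$ and then $(x,y)\sim\mathcal P_j$. An unplanted agreement occurs with probability at most $t/q=1/20$. Property 1 now follows from (7).

For property 2, put $r=Dt/(48J)^2$. Then $r=\Omega(1/(\varepsilon L^3))=\Omega(\varepsilon^{-1/4})$, so $r\ge2$ and $\log r=\Omega(\log(1/\varepsilon))$. Since $D/J=\Theta(\kappa/L)$, a small enough $c$ ensures $S\le Dt\log r/(24J)$. For $D<d\le J$,

$$\frac{3J\theta_d}{d}\le\frac{6JS}{Dt\log r}+12J\sqrt{\frac r{Dt}}\le\frac14+\frac14 .$$

In the expansion of Lemma 2, the terms with $d\le D$ cancel because the moments agree. Using $\binom Jd\le(3J/d)^d$, we get

$$\Big\|\sum_j\big(\lambda_1(j)-\lambda_0(j)\big)\nu_j\Big\|_1\le\sum_{d=D+1}^J\binom Jd\theta_d^{\,d}\le\sum_{d>D}2^{-d}=2^{-D}.$$

Passing from $(M(x),y)$ to the final state cannot increase this distance. ∎

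**Theorem 4** *Under (1), every $(\varepsilon,L)$-sketch uses $\Omega(\varepsilon^{-1}\log(1/\varepsilon)\min\{1,k/L\})$ bits.*

*Proof* Take $\kappa=\min\{k,L\}$, and suppose that $S$ satisfies the bound in Theorem 3. Put $Z=\hat f/w-1$. On each hard stream,

$$|\mathbb EZ-Y|\le\frac1{20},\qquad\mathbb EZ^2\le\Big(\frac{21}{20}\Big)^2+\frac{4^L}{400}\le4^L.$$

By property 1, $\mathbb E_{\mathcal D_1}Z-\mathbb E_{\mathcal D_0}Z>1/2$.

Let $\Lambda_b$ be the joint law of $\omega$ and the final state under $\mathcal D_b$. By the Cauchy–Schwarz inequality and property 2,

$$\Big|\int Z\,d(\Lambda_1-\Lambda_0)\Big|^2\le\|\Lambda_1-\Lambda_0\|_1\int Z^2\,d(\Lambda_0+\Lambda_1)\le2^{-2L-3}\cdot2\cdot4^L=\frac14 .$$

This is a contradiction. ∎

**Summary:** Theorems 2 and 4 match throughout (1). Any sketch with outputs in $[-n,n]$, including a fixed-size WavingSketch, meets the variance condition with $L=\lceil\log(1/\varepsilon)\rceil$. For $k\ge\log(1/\varepsilon)$ in this range, it therefore needs $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ bits to keep its bias on $f_{(k)}$ below $\varepsilon n$ on every stream. When $n$ and $m$ are polynomial in $1/\varepsilon$, Space-Saving achieves deterministic *error* $\varepsilon n$ with the same order of memory.

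### 4.4 Lower Bound for Exact Unbiasedness

**Theorem 5** *There is an absolute constant $c'>0$ with the following property. Let $m\ge n^2$, $k\le n/4$, and let $L$ be an integer with $1\le L\le c'n$. If a sketch satisfies $\mathbb E\hat f=f_{(k)}$ and $\operatorname{Var}(\hat f)\le4^L$ on every stream, then it uses $\Omega(n\log(n/L))$ bits.*

*Proof* Use the hard streams with $w=\kappa=1$ and $q=t=\lfloor n/4\rfloor$. Put $d=L+3$ and $r=t/(4096d)$. For small $c'$, we have $r\ge2$ and $\log r=\Omega(\log(n/L))$. Suppose $S\le t\log r/32$. Then $\theta_d\le1/16+1/16=1/8$.

Let $Z=\hat f-1$. By (7) and unbiasedness,

$$\mathbb E_{\mathcal P_j}Z=1-\mathbf 1[j=0]\,(1-1/t)^t,\qquad\mathbb E_{\mathcal P_j}Z^2\le2\cdot4^L .$$

Taking the $d$-th finite difference in $j$ gives

$$\Big|\mathbb E_\omega\int Z\,d\delta_d\Big|=(1-1/t)^t\ge\frac14.$$

On the other hand, $|\delta_d|\le\sum_j\binom dj\nu_j$ for every $\omega$. The Cauchy–Schwarz inequality and Lemma 2 give

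$$\Big|\mathbb E_\omega\int Z\,d\delta_d\Big|^2\le8^{-d}\cdot2^d\cdot2\cdot4^L=\frac1{32}<\frac1{16}.$$

This is a contradiction, so $S>t\log r/32$. ∎

**Discussion:** The fixed memory budget is essential, as the randomized telescoping method of [19] shows. Let $A_i$ be the Misra–Gries estimate of $f_{(k)}$ with $2^i$ counters. Draw $i\ge i_0$ with probability $\chi_i\propto3^{-i}$, and report $A_{i_0}+(A_{i+1}-A_i)/\chi_i$. Since $|A_{i+1}-A_i|\le n2^{-i}$, this is unbiased with variance $O(n^24^{-i_0})$. It uses $O(2^{i_0})$ counters in expectation, but occasionally keeps a counter for every distinct item.

## 5 Application

### 5.1 Averaging over Distributed Streams

**Goal:** Each of $N$ sites sketches its own stream in $S$ bits and sends the final state to an analyzer. On every input, the analyzer must estimate the average of the $N$ values of $f_{(k)}$ within $\varepsilon n$, with probability at least $2/3$. The sites may share randomness and use different sketches. The analyzer may be any function.

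**Theorem 6** *Let $N\ge100$, and assume (1) with $L=\lceil\log N\rceil$. The least sufficient memory per site is $\Theta(\varepsilon^{-1}\log(1/\varepsilon)\min\{1,k/\log N\})$ bits.*

*Proof* For the upper bound, average independent $(\varepsilon/4,\lfloor\frac12\log N\rfloor)$-sketches from Theorem 2. The bias and standard deviation of the average are both at most $\varepsilon n/4$, so Chebyshev's inequality applies.

For the lower bound, take $\kappa=\min\{k,L\}$ and suppose that $S$ satisfies the bound in Theorem 3. Draw the $N$ streams independently, either all from $\mathcal D_0$ or all from $\mathcal D_1$. Given the randomness, the messages are independent. The analyzer's two views are therefore within total variation distance $N2^{-2L-4}<1/100$.

By Hoeffding's inequality, the average of $Y$ is within $1/4$ of its mean, except with probability $2\exp(-N/8)<1/100$. An error of $\varepsilon n$ corresponds to at most $1/20$ on the scale of $Y$. The two means differ by more than $0.6$, so the analyzer identifies the distribution with probability at least $2/3-1/100$. This contradicts the bound on the distance. ∎

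### 5.2 Estimating the Top-k Sum

**Goal:** Estimate $f_{(1)}+\dots+f_{(k)}$, the total frequency of the true top-k items.

**Method:** On the hard streams with $\kappa=1$, this sum equals $2w(k-1)+f_{(k)}$. So Theorem 5 holds for the sum as stated. Under (1), the proof of Theorem 4 with $\kappa=1$ shows that bias $\varepsilon n$ and standard deviation $2^L\varepsilon n$ require $\Omega(\varepsilon^{-1}\log(1/\varepsilon)/L)$ bits. We do not claim that this is tight for large $k$.

### 5.3 Heavy Changes, Persistent Items and Super-Spreaders

**Goal:** The other top-k tasks of [11] rank items by their frequency change between two time windows, by the number of windows in which they appear, or by their number of distinct destinations. We want the $k$-th largest score.

**Method:** Each score can be made equal to the frequency in $\sigma(x,y)$.

- For heavy changes, leave the first window empty and put the stream in the second.
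- For persistent items, give every position its own window.
- For Super-Spreaders, turn item $e$ at position $i$ into a packet with source $e$ and destination $i$.

The two halves still depend only on $x$ and only on $y$, respectively. Theorems 4 and 5 therefore hold for all three tasks, provided that up to $n$ windows or destinations are allowed.

## 6 Conclusion

The unbiasedness that WavingSketch offers for items cannot be extended to ranks by any small sketch of fixed size, unless the variance is enormous. In the range (1), the optimal memory for the $k$-th largest frequency is $\Theta(\varepsilon^{-1}\log(1/\varepsilon)\min\{1,k/L\})$ bits. Extra variance starts to help only when the ratio of standard deviation to bias is exponential in $k$, and the saving is then logarithmic in that ratio. RankSketch shows that this saving is attainable, although we have not evaluated it experimentally. Tight bounds for the top-k sum, for $L>\varepsilon^{-1/4}$ and for several passes remain open.

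## References

1. N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 58(1), 1999.
2. A. Bhattacharyya, P. Dey, and D. P. Woodruff. An optimal algorithm for ℓ1-heavy hitters in insertion streams and related problems. In *PODS*, 2016. arXiv:1603.00213.
3. S. Blumenthal and A. Cohen. Estimation of the larger of two normal means. *JASA*, 63, 1968.
4. M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.
5. A. Dasgupta, R. Kumar, and D. Sivakumar. Sparse and lopsided set disjointness via information theory. In *RANDOM*, 2012.
6. N. Eslami, I. O. Bercea, R. Pagh, and N. Dayan. Sublime: Sublinear error & space for unbounded skewed streams. arXiv:2603.14190, 2026.
7. M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5), 2016.
8. M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.
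9. P. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017.
10. K. G. Larsen, R. Pagh, and J. Tětek. CountSketches, feature hashing and the median of three. In *ICML*, 2021. arXiv:2102.02193.
11. Z. Liu, F. Dong, C. Liu, X. Deng, T. Yang, Y. Zhao, J. Li, B. Cui, and G. Zhang. WavingSketch: An unbiased and generic sketch for finding top-k items in data streams. Extended version of J. Li et al., *KDD*, 2020.
12. A. Metwally, D. Agrawal, and A. El Abbadi. Efficient computation of frequent and top-k elements in data streams. In *ICDT*, 2005.
13. J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2(2), 1982.
14. A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.
15. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
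16. R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. In *STOC*, 1992.
17. Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017. arXiv:1702.05574.
18. A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1), 2003.
19. C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.
20. M. Sağlam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. In *FOCS*, 2013. arXiv:1304.1217.
21. D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *SIGMOD*, 2018.
22. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.
23. Y. Zhao, W. Han, Z. Zhong, Y. Zhang, T. Yang, and B. Cui. Double-anonymous sketch: Achieving top-k-fairness for finding global top-k frequent items. *Proc. ACM Manag. Data*, 1(1), 2023.
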